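# The linear convergence rate of a projection algorithm across the threshold of sparse signal reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case asymptotic convergence factor $R$ of the Feng–Wang projection algorithm, with parameter $t<1$, depends on the number of measurements, the regularization parameter $\rho$ and the dimension $n$. The sensing matrix is uniformly random with orthonormal rows, the measurements are exact, and the nonzero entries of the signal are standard normal. The sparsity and the number of measurements are proportional to $n$. Let $\Delta$ be the signed distance of the sampling ratio from the Donoho–Tanner threshold. If $\rho\to0$ and $|\Delta|+\rho^{2/3}\ge n^{-1/2}\log^2n$, then $1-R$ has the order $\Delta_+^{3/2}+\rho^2/(\rho+\Delta_-^2)+n^{-2}$ in probability. In the critical window, where $\sqrt n\Delta$ converges, and for $\rho\le n^{-2}$, we find the limit law of $n^{3/4}(1-R)$. There the number of iterations per digit has order $n^{3/4}$ if $\ell_1$-minimization recovers the signal, and order $n^2$ if it does not. The proofs rest on an exact finite-dimensional formula for the law of the solution.

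**Mathematics Subject Classifications.** 90C33, 90C25, 60B20, 94A12.

**Keywords.** Compressive sensing, projection-type algorithm, linear convergence, phase transition, critical window.

## 1. Introduction

Sparse signal reconstruction seeks a vector $\bar x\in\mathbb R^n$ with few nonzero entries from $y=A\bar x$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The usual decoder is

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-y\|^2+\rho\|x\|_1,\qquad\rho>0. \tag{1.1}$$

Suppose that $\bar x$ has $\varepsilon n$ nonzero entries and that the null space of $A$ is uniformly random. As $\rho\downarrow0$, recovery changes from unlikely to likely when $m/n$ crosses the Donoho–Tanner threshold [2,7]

$$\delta_*(\varepsilon)=\min_{\alpha>0}\Psi(\alpha),\qquad \Psi(\alpha)=\varepsilon(1+\alpha^2)+(1-\varepsilon)\mathbb E(|\xi|-\alpha)_+^2, \tag{1.2}$$

where $\xi$ is standard normal. The change takes place over a window of order $\sqrt n$ measurements [10].

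Feng and Wang [8] solve the quadratic programming form [9] of (1.1) by a projection algorithm without line search. Their linear rate involves an error bound constant, in the tradition of Luo and Tseng [12], which they do not estimate. Hale et al. [11] and Tao et al. [18] express the local rates of related methods through the columns of $A$ on the support of the solution, which itself depends on $A$. Agarwal et al. [1], Oymak et al. [15] and Chaudhry et al. [6] give upper bounds on convergence factors when there are enough measurements or a restricted eigenvalue condition holds. The exact asymptotics of (1.1) in [4,13] keep the penalty away from zero. To our knowledge, the size of the rate near, at and below the threshold has not been determined.

We determine it for the random model behind the experiments in [8], without noise. Put $\Delta=m/n-\delta_*(\varepsilon)$, and let $R$ be the worst-case asymptotic convergence factor, defined in (2.1). For $\rho\to0$ and $|\Delta|+\rho^{2/3}\ge n^{-1/2}\log^2n$, Theorem 4.1 shows that, up to factors bounded in probability,

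$$1-R\ \asymp\ \Delta_+^{3/2}+\frac{\rho^2}{\rho+\Delta_-^2}+\frac1{n^2}.$$

For $\sqrt n\Delta\to\theta$ and $\rho\le n^{-2}$, Theorem 4.2 shows that

$$n^{3/4}(1-R)\ \Longrightarrow\ \beta c_*(\theta+\sigma\xi)_+^{3/2},$$

where $\beta$ is the step size and $c_*,\sigma$ are explicit. The atom at zero corresponds to failed recovery, and on that event $1-R$ has order $n^{-2}$.

Several ingredients have precedents. Weighting by a Hessian determinant is the principle of the Kac–Rice formula, which Asgari et al. [3] use to find Hessian spectra for smooth losses and Gaussian data. Our vector $Z$ plays the role of the effective noise in [4,13], and the corresponding scalar equations for orthonormal rows go back to the replica analysis [21]; see also [19]. Lemma 4.2 applies the method of Goldstein et al. [10] to cones of dual certificates of bounded norm.

Section 2 recalls the algorithm and derives the law of the solution. Section 3 estimates the convergence factor for arbitrary signals. Section 4 proves the two results above, and Sect. 5 discusses their scope.

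Throughout, $\delta=m/n$ stays in a compact subset of $(0,1)$, and $c,C$ denote positive constants independent of $n$. We write $X\asymp Y$ if $cY\le X\le CY$, and $X\asymp_PY$ if $X/Y$ and $Y/X$ are bounded in probability. We put $\hat v=v/\|v\|$ and $v_\pm=\max\{\pm v,0\}$. The orthogonal projector onto a subspace $L$ is $\Pi_L$, and $\operatorname{clip}_\alpha$ projects each coordinate onto $[-\alpha,\alpha]$. Finally, $\Phi$ is the normal distribution function and $b(i;N,\gamma)=\binom Ni\gamma^i(1-\gamma)^{N-i}$.

## 2. New formulation and algorithm

Let $A$ be uniformly distributed among the matrices with $AA^\top=I$. Then $P=A^\top A$ is a uniform orthogonal projector of rank $m$. Put $B=(I,-I)$ and $F(w)=B^\top A^\top(ABw-y)+\rho\mathbf 1$ for $w\in\mathbb R^{2n}$. The matrix $M=B^\top PB$ has norm 2, so the method of [8] reads as follows.

**Algorithm 2.1.** Fix $\beta\in(0,1/2)$ and $t\in[0,1)$, and choose $w^0\in\mathbb R^{2n}$. For $k=0,1,\dots$, perform two steps.

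*Step 1.* Set $z^k=(w^k-\beta F(w^k))_+$ and $a^k=w^k-\beta F(w^k)-z^k$.

*Step 2.* Let $w^{k+1}$ be the projection of $w^k-ta^k-\beta F(z^k)$ onto $\{w:\langle a^k,w-z^k\rangle\le0\}$.

For $t=0$ this is the subgradient extragradient method [5]. We exclude the endpoint $t=1$ allowed in [8]. By [8, Theorems 3.1 and 3.2], the iterates converge to a point $w^*\ge0$ with $F(w^*)\ge0$ and $\langle w^*,F(w^*)\rangle=0$, and $Bw^*$ solves (1.1). In our setting $w^*$ is almost surely unique. Define

$$R=\sup_{w^0}\ \limsup_{k\to\infty}\|w^k-w^*\|^{1/k}. \tag{2.1}$$

In Sects. 2 and 3 we take $y=\rho Au$, where $u\ne0$ is arbitrary and fixed. This covers isotropic Gaussian measurement noise, which has the law of $A$ times an independent Gaussian vector [19].

Write a minimizer of (1.1) as $\rho x$, and put

$$g=P(u-x),\qquad h=(I-P)(u-x),\qquad S=\operatorname{supp}x,\qquad s=|S|.$$

Optimality means that $g\in\partial\|x\|_1$. Call $P$ *regular* if $g,h\ne0$, $P_{SS}$ is invertible, and $|g_i|<1$ off $S$. We shall also use projectors of ranks $j\ne m$, always with $2\le j\le n-2$.

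**Proposition 2.1.** *The regular projectors of rank $j$ form an open set of full measure. On it, $x$ is unique and depends smoothly on $P$, and $S$ is locally constant.*

*Proof.* All minimizers have the same $g$, and $x_S=P_{SS}^{-1}((Pu)_S-g_S)$. This proves everything except the assertion about measure.

Choose a minimizer whose support columns are independent. Suppose that $|g_i|=1$ for some $i\notin S$, and put $E=S\cup\{i\}$. There are finitely many choices of $E$, $i$ and the sign vector $g_E$, so we may fix them.

If $|E|=j+1$, then $g_E$ lies in a uniformly random hyperplane of $\mathbb R^E$, which has probability zero. Otherwise $P_{EE}$ is almost surely invertible, and the $i$th coordinate of $P_{EE}^{-1}((Pu)_E-g_E)$ vanishes. This rational function of $P$ has a null zero set unless it vanishes identically. In that case, averaging over the reflection of the coordinates outside $E$ gives $u_i=(P_{EE}^{-1}g_E)_i$ identically. This is impossible, because $P_{EE}$ can be diagonal with any $i$th entry in $(0,1)$ and all other diagonal entries 1.

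Finally, $g=0$ forces $Pu=0$, and $h=0$ forces $\operatorname{clip}_1u\in\operatorname{ran}P$. Both events are null. □

We now encode the solution by one unit vector. Whatever the rank, put $p=\sqrt{1-\delta}$, $q=\sqrt\delta$ and

$$\omega=p\hat g-q\hat h,\qquad \alpha=\sqrt n\Big(\frac p{\|g\|}+\frac q{\|h\|}\Big),\qquad \gamma=\frac{q\|g\|}{q\|g\|+p\|h\|}.$$

Let $Z=\sqrt n\,\omega$ and $Y=\alpha g$. The definitions give

$$\alpha\gamma h=(1-\gamma)Y-Z,\quad \|\alpha\gamma h\|^2=m,\quad (1-\gamma)^2\|Y\|^2=(1-\gamma)\langle Y,Z\rangle=n-m. \tag{2.2}$$

Since $u=x+g+h$, we have $Y+\alpha\gamma x=Z+\alpha\gamma u$. Therefore

$$Y=\operatorname{clip}_\alpha(Z+\alpha\gamma u),\qquad S=\{i:|Z_i+\alpha\gamma u_i|>\alpha\}. \tag{2.3}$$

We also need

$$L=\{g,h\}^\perp,\qquad U=\{v\in\mathbb R^S:v\perp g\},\qquad \kappa=\operatorname{dist}(\hat h,U)^2.$$

Here $\kappa>0$, because $Ph=0$ and $P_{SS}$ is invertible.

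**Proposition 2.2.** *Let $P$ be uniform of rank $j$.*

(i) *The vector $\omega$ determines $x,g,h$, independently of $j$.*

(ii) *Given $\omega$, the law of $P$ is the uniform law on $\mathcal F=\{P:Pg=g,\ Ph=0\}$ weighted by $\det P_{SS}$.*

(iii) *On its range, $\omega$ has the density*

$$f_j=K_j\big[\pi\,b(j-s-1;n-s-2,\gamma)+(1-\pi)\,b(j-s;n-s-1,\gamma)\big] \tag{2.4}$$

*with respect to the uniform probability on the sphere. Here $\pi$ depends only on $\omega$, $0\le\pi\le\gamma/(\gamma+s/n)$, and $K_j\asymp\sqrt n$ for $|j-m|\le\sqrt n$. The range contains every $\omega$ that occurs for rank $m$ and has $1\le s\le j$.*

*In particular, $f_m\le C\sqrt n$ for every $u$.*

*Proof.* (i) Let $(x',g',h')$ give the same $\omega$. The inner products of $\hat g$ and $\hat h'$ with $\omega$ are $p$ and $-q$, and their components orthogonal to $\omega$ have norms $q$ and $p$. Thus $\langle g,h'\rangle\le0$, and likewise $\langle g',h\rangle\le0$. Monotonicity of the subdifferential gives

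$$0\le\langle g-g',x-x'\rangle=-\|g-g'\|^2+\langle g,h'\rangle+\langle g',h\rangle .$$

Hence $g=g'$, the supports agree, and $\hat h=\hat h'$. The vector $x-x'=h'-h$ lies in $\ker P$ and is supported on $S$, so it vanishes. Consequently, the fibre of the map $P\mapsto\omega$ consists of the elements of $\mathcal F$ with $\det P_{SS}>0$.

(ii) We compute the normal Jacobian of this map. A tangent vector is $\dot P=\Theta+\Theta^\top$ with $\Theta=(I-P)\Theta P$, and we give it the Frobenius norm of $\Theta$. Orthonormal coordinates normal to $\mathcal F$ are

$$\xi_0=\langle\Theta\hat g,\hat h\rangle,\qquad \xi_1=\Pi_L\Theta\hat g,\qquad \xi_2=\Pi_L\Theta^\top\hat h .$$

The vectors $\xi_1$ and $\xi_2$ range over orthogonal subspaces of $L$ of dimensions $n-j-1$ and $j-1$. Since $\dot Pg=(I-P)\dot g$, we have

$$\langle\dot\omega,q\hat g+p\hat h\rangle=\langle\dot g,\hat h\rangle/\|g\|=\xi_0 .$$

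It remains to find the determinant of $(\xi_1,\xi_2)\mapsto\Pi_L\dot\omega$ when $\xi_0=0$.

Let $D_S$ be the coordinate projector onto $S$. Put $N_P=I-D_S+PD_S$, $P_\gamma=\hat g\hat g^\top+\gamma\Pi_L$ and $v=\dot x+\dot g=-\dot h$. Note that $\dot x=D_Sv$. Differentiating $P(u-x)=g$ and the definition of $\omega$ yields

$$N_Pv=\|g\|\xi_1+\|h\|\xi_2,\qquad \Pi_L\dot\omega=\frac\alpha{\sqrt n}\Pi_L(\dot g+\gamma\dot x)=\frac\alpha{\sqrt n}\Pi_LN_{P_\gamma}v .$$

Moreover, $(I-\Pi_L)N_P=(I-\Pi_L)N_{P_\gamma}$. So $N_{P_\gamma}N_P^{-1}$ preserves $L$ and induces the identity on $\mathbb R^n/L$. Its determinant on $L$ is therefore $\det(P_\gamma)_{SS}/\det P_{SS}$. Also, $\alpha\|g\|/\sqrt n=p/(1-\gamma)$ and $\alpha\|h\|/\sqrt n=q/\gamma$.

Let $o_i$ be the area of the unit sphere of $\mathbb R^i$. The volume of the Grassmannian divided by that of $\mathcal F$ is $o_no_{n-1}/(o_jo_{n-j})$. By the coarea formula, the density of $(\omega,P)$ with respect to the uniform probabilities on the sphere and on $\mathcal F$ is

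$$\frac{o_jo_{n-j}}{o_{n-1}}\Big(\frac{1-\gamma}p\Big)^{n-j-1}\Big(\frac\gamma q\Big)^{j-1}\frac{\det P_{SS}}{\det(P_\gamma)_{SS}}. \tag{2.5}$$

This proves (ii).

(iii) A uniform element of $\mathcal F$ is $\hat g\hat g^\top+P'$, where $P'$ is uniform of rank $j-1$ in $L$. For $s\ge1$, choose a flag $L_0\subset L_1\subset\cdots$ in $L$ with $\dim L_i=i$, $L_{s-1}=\Pi_LU$ and $L_s\supset\Pi_L\mathbb R^S$. Let $d_i$ be the determinant of the compression of $P'$ to $L_i$. The rank-one determinant formula gives

$$\det P_{SS}=c_0d_s+c_1d_{s-1},\qquad \det(P_\gamma)_{SS}=c_0\gamma^s+c_1\gamma^{s-1}, \tag{2.6}$$

where $c_0=\det(\Pi_L)_{SS}\le\kappa$ and $c_1=\kappa s/\|g\|^2\ge\kappa s/n$. For $s=0$, take $c_0=1$ and $c_1=0$.

The ratio $d_i/d_{i-1}$ is the squared length of the projection of a unit vector of $L_i\cap L_{i-1}^\perp$ onto $\operatorname{ran}P'\cap L_{i-1}^\perp$. By rotation invariance in $L\cap L_{i-1}^\perp$,

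$$d_i/d_{i-1}\sim\operatorname{Beta}\Big(\frac{j-i}2,\frac{n-j-1}2\Big), \tag{2.7}$$

independently of the compression to $L_{i-1}$. The ratio is zero when $i=j$. Hence $\mathbb Ed_i=\binom{n-2-i}{j-1-i}/\binom{n-2}{j-1}$. Averaging (2.5) over $\mathcal F$ gives (2.4) with

$$\pi=\frac{\gamma c_0}{\gamma c_0+c_1},\qquad K_j=\frac{o_jo_{n-j}}{o_{n-1}p^{n-j-1}q^{j-1}\binom{n-2}{j-1}} .$$

Stirling's formula gives $K_m\asymp\sqrt n$ and $K_{j+1}/K_j=1+O((1+|j-m|)/n)$. Finally, $c_1\mathbb Ed_{s-1}>0$ when $1\le s\le j$, which proves the assertion about the range. □

## 3. Convergence

Assume that $P$ is regular and $s\ge2$. Let $\lambda_0$ be the least eigenvalue of $P_{SS}$, and $\lambda_1$ that of the compression of $P$ to $U$.

**Lemma 3.1.** *Put $r_\beta=1/(2-2\beta)$ and*

$$\Lambda(r)=\frac{(1-r)(r-2\beta)}{\beta(2(1-\beta)r-1)},\qquad r_\beta<r\le1 .$$

*Then $r_\beta<R<1$ and*

$$\frac{s}{9n}\lambda_1\le\lambda_0\le\Lambda(R)\le\lambda_1. \tag{3.1}$$

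*Consequently, $1-R\asymp\Lambda(R)$, and $1-R=(\beta+o(1))\Lambda(R)$ if $\lambda_1\to0$.*

*Proof.* The matrix $Q=M/2$ is an orthogonal projector. Put $N=2\beta Q$. We have $w^*=\rho(x_+;x_-)$ and $F(w^*)=\rho f$, where $f=\mathbf 1-B^\top g$. By regularity, $f$ vanishes on the support of $w^*$ and is positive elsewhere. Let the columns of $E$ be the coordinate vectors of that support, signed so that $BE$ is the inclusion of $\mathbb R^S$. Then

$$E^\top QE=P_{SS}/2,\qquad E^\top f=0,\qquad E^\top Qf=-g_S. \tag{3.2}$$

For $w$ near $w^*$, Step 1 gives $z-w^*=EE^\top(I-N)(w-w^*)$, and $a$ is near $-\beta\rho f\ne0$. The point projected in Step 2 is $z+(1-t)a+N(w-z)$. It lies outside the half-space because $t<1$. The next iterate is therefore $z+\Pi_{a^\perp}N(w-z)$. This is a smooth function of $w$, with derivative $\Pi_{f^\perp}K$ at $w^*$, where

$$K=N+HH^\top,\qquad H=(I-N)E .$$

At a fixed point whose derivative has spectral radius below 1, the worst-case root-convergence factor equals that radius [14, Theorem 10.1.4]. Here the radius is the largest eigenvalue $R'$ of the compression of $K\succeq0$ to $f^\perp$.

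Let $r\in(r_\beta,1]$. Then $T_r=rI-N\succ0$, since $r_\beta>2\beta$. By Schur complementation, $R'<r$ if and only if

$$I-H^\top T_r^{-1}H+\frac{(H^\top T_r^{-1}f)(H^\top T_r^{-1}f)^\top}{f^\top T_r^{-1}f}\succ0 .$$

Every function of $Q$ is a linear combination of $I$ and $Q$. So (3.2) shows that $H^\top T_r^{-1}f$ is a multiple of $g_S$ and that

$$I-H^\top T_r^{-1}H=\frac{\beta(2(1-\beta)r-1)}{r(r-2\beta)}\big(P_{SS}-\Lambda(r)I\big).$$

Thus $\Lambda(r)<\lambda_0$ implies $R'<r$, which in turn implies $\Lambda(r)<\lambda_1$. Since $\Lambda$ decreases continuously from $\infty$ to $0$, we obtain $R=R'\in(r_\beta,1)$ and $\lambda_0\le\Lambda(R)\le\lambda_1\le1$.

Now write a unit vector of $\mathbb R^S$ as $v=v_1+\tau g_S/\sqrt s$ with $v_1\in U$. Then $\|Pv\|\ge|\langle\hat g,v\rangle|\ge|\tau|\sqrt{s/n}$ and $\sqrt{\lambda_1}\|v_1\|\le\|Pv\|+|\tau|$. Hence

$$1\le\|v_1\|+|\tau|\le3\|Pv\|\sqrt{n/(s\lambda_1)},$$

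which completes (3.1). The last assertions follow from the formula for $\Lambda$. □

**Lemma 3.2.** *Given $\omega$, there are random variables $\Xi_1,\Xi_2$ such that*

$$\max\Big\{\frac1{\Xi_1},\frac1{\kappa\Xi_2}\Big\}\le\frac1{\lambda_1}\le\frac1{\Xi_1}+\frac1{\kappa\Xi_2},$$

*where $\Xi_1\asymp_P(m-s+1)^2/n^2$ uniformly in $\omega$, and $\Xi_2\sim\operatorname{Beta}\big(\frac{m-s+3}2,\frac{n-m-1}2\big)$.*

*Proof.* The Gram matrix of $\Pi_L$ on $U$ is $G=I-(1-\kappa)ee^\top$ for a unit vector $e\in U$. So the compression of $P$ to $U$ is $G^{1/2}JG^{1/2}$, where $J$ represents the compression of $P'$ to $L_{s-1}$. By Proposition 2.2(ii), (2.6) and (2.7), the conditional law of $J$ is its law for uniform $P'$, weighted by $\det J$.

Before weighting, we may write

$$J=(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2},$$

where $W_1,W_2$ are independent Wishart matrices of order $s-1$ with $m-1$ and $n-m-1$ degrees of freedom. The matrices $J$ and $W_1+W_2$ are independent, and $\det W_1=\det J\det(W_1+W_2)$. Weighting by $\det W_1$ therefore has the required effect on $J$. It raises the degrees of freedom of $W_1$ to $m+1$.

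Thus $J$ is conditionally a corner of order $s-1$ of a uniform projector of rank $m+1$ in $\mathbb R^n$. Put $\Xi_1=\lambda_{\min}(J)$ and $\Xi_2=1/(e^\top J^{-1}e)$. The inequalities follow from $\lambda_1^{-1}=\|J^{-1/2}G^{-1}J^{-1/2}\|$, and the law of $\Xi_2$ follows as in (2.7).

All eigenvalues of $W_1+W_2$ have order $n$ with probability tending to one. The least singular value of an $(m+1)\times(s-1)$ standard Gaussian matrix is $\asymp_P(m-s+3)/\sqrt n$. The lower estimate is proved in [16]. The upper one follows by interlacing, because the $l$th smallest singular value of a square Gaussian matrix of order $m+1$ is $O_P(l/\sqrt m)$, uniformly in $l$ [17]. This gives the order of $\Xi_1$. □

**Lemma 3.3.** *Uniformly in $u$, it holds that $m-s+1\asymp_Pn\gamma+1$.*

*Proof.* Let $\Omega_{il}$ be the set of $\omega$ in the range for rank $m$ with $\lfloor(n-m)\gamma\rfloor=i$ and $m-s=l$. Suppose first that $i,l\le n^{1/3}$, and apply (2.4) with the different rank $j=m-l+i$. On $\Omega_{il}$ we have $\pi\le1/2$ and $b(i;n-s-1,\gamma)\ge c/\sqrt{i+1}$. Since $f_j$ integrates to one, $\Omega_{il}$ has uniform measure at most $C\sqrt{(i+1)/n}$.

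Now let $(l+1)/(i+1)\notin[1/K,K]$, with $K$ large. By Chernoff's inequality, $f_m\le C\sqrt n\,e^{-c(i+l)}$ on $\Omega_{il}$. The total probability of all such pairs is at most

$$C\sum_{i+l\ge K-1}\sqrt{i+1}\,e^{-c(i+l)}+C\sqrt n\sum_{i+l>n^{1/3}}e^{-c(i+l)} .$$

This tends to zero as $n\to\infty$ and then $K\to\infty$. □

These lemmas give the rate for an arbitrary signal.

**Theorem 3.1.** *Fix $c>0$. Uniformly in $u\ne0$ and $\rho>0$, on the event $s\ge cn$,*

$$1-R\ \asymp_P\ \Big(\gamma+\frac1n\Big)\min\Big\{\gamma+\frac1n,\ \frac{\|h_{S^c}\|^2}{\|h\|^2}\Big\}.$$

*Proof.* Since $g\perp h$,

$$\kappa=\|\hat h_{S^c}\|^2+\langle g_{S^c},\hat h_{S^c}\rangle^2/s. \tag{3.3}$$

Hence $\|\hat h_{S^c}\|^2\le\kappa\le(n/s)\|\hat h_{S^c}\|^2$. Also, $\Xi_2\asymp_P(m-s+1)/n$. Now combine Lemmas 3.1–3.3. □

## 4. The rate in the standard experiment

Let $y=A\bar x$, where $\bar x$ has support $T$ of size $\varepsilon n$ and independent standard normal entries on $T$, independent of $A$. We assume that $\varepsilon=\varepsilon_n$ converges to a point of $(0,1)$ and that $\rho\to0$. Thus $u=\bar x/\rho$. Put

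$$\Delta=\delta-\delta_*(\varepsilon_n),\qquad \eta=\frac\rho{\alpha\gamma},\qquad e_n=n^{-1/2}\log^{3/2}n .$$

Then (2.3) becomes $Y=\operatorname{clip}_\alpha(Z+\bar x/\eta)$. Define functions of $\alpha>0$ by

$$\chi=(1-\varepsilon)\mathbb P(|\xi|<\alpha),\qquad \psi=\varepsilon\alpha^2+(1-\varepsilon)\mathbb E\min\{\xi^2,\alpha^2\},$$

$$\Gamma=1-\chi/\psi,\qquad D=1-\chi^2/\psi,\qquad \zeta=1-\alpha^2(1-\chi)/\psi\in(0,1).$$

Direct computation gives $\Psi=1-2\chi+\psi$ and

$$\Psi''=2(1-\chi),\qquad\psi'=2\alpha(1-\chi),\qquad \psi-\chi=\alpha\Psi'/2,\qquad D'=2\chi\zeta\Gamma/\alpha .$$

Let $\alpha_*$ be the unique minimizer of $\Psi$, and put $\zeta_*=\zeta(\alpha_*)$. At $\alpha_*$ we have

$$\psi=\chi=1-\delta_*,\quad \Gamma=0,\quad \Gamma'=\frac{\alpha_*\delta_*}{1-\delta_*},\quad D=\delta_*,\quad D''=2\zeta_*\delta_*. \tag{4.1}$$

The function $\Gamma$ has the sign of $\alpha-\alpha_*$. Hence $D-\delta_*\asymp\Gamma^2$ on compact subsets of $(0,\infty)$. Also, $(\psi/\alpha^2)'=-2\psi\zeta/\alpha^3<0$.

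**Lemma 4.1.** *With probability tending to one, we have $\|Z\|_\infty\le C\sqrt{\log n}$, $\alpha\asymp1$, $s\asymp n$, $\eta\le C$ and $\gamma\eta\asymp\rho$. Moreover, up to errors $O(e_n)$,*

$$\|Y\|^2/n=\psi(\alpha)-\eta_1,\qquad \langle Y,Z\rangle/n=1-s/n=\chi(\alpha)+\eta_2, \tag{4.2}$$

$$\gamma=\Gamma(\alpha)-\eta_3,\qquad \Delta=b_1\gamma^2-\eta_4,\qquad \|h_{S^c}\|^2/\|h\|^2=b_2\gamma^2+\eta_5, \tag{4.3}$$

*where $\eta_i\asymp\eta$ and $b_i\asymp1$.*

*Proof.* Call $(\bar x,\omega)$ typical if $\|Z\|_\infty\le C\sqrt{\log n}$ and each empirical average over $T$ or $T^c$ used below is within $O(e_n)$ of its expectation for independent normal $Z_i$. We require this uniformly over bounded $\alpha$, all $\eta>0$ and all $\gamma\in[0,1]$.

The summands form semialgebraic families of fixed complexity, bounded by $C(1+Z_i^2)$. For uniform $\omega$, the vector $Z$ is a Gaussian vector times a factor $1+O(\sqrt{\log n/n})$, outside an event of probability $O(n^{-2})$. Treat this factor as another parameter and truncate the coordinates at $C\sqrt{\log n}$. The Vapnik–Chervonenkis inequality for bounded classes [20] then shows that atypical pairs have probability $O(n^{-2})$. By Proposition 2.2, applied conditionally on $\bar x$, their true probability is $O(n^{-3/2})$. It now suffices to show that every sequence of typical realizations has a subsequence satisfying the conclusions.

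From (2.2) we get $\alpha\ge p$. Suppose that $\alpha\to\infty$. Comparison with clipping at a large fixed level gives $\|Y\|^2\ge(1-\delta/2)n$. So $\gamma\ge c$ by (2.2), and $\alpha\eta\to0$. Therefore

$$\|Y-\alpha\operatorname{sign}\bar x\|\le\|Z\|+o(\alpha\sqrt n)=o(\alpha\sqrt n).$$

Since $\langle\operatorname{sign}\bar x,Z\rangle=o(n)$, the cosine of the angle between $Y$ and $Z$ tends to zero. But it equals $p$. Thus $\alpha\asymp1$. This gives $\gamma\eta\asymp\rho$, and also $s\asymp n$ by (2.3).

Put $\bar\eta=(1+\eta^{-2})^{-1/2}$. Gaussian integration by parts gives (4.2) with

$$\eta_1=\varepsilon\,\mathbb E(\alpha^2-\xi^2/\bar\eta^2)_+\asymp\bar\eta,\qquad \eta_2=\varepsilon\,\mathbb P(|\xi|<\alpha\bar\eta)\asymp\bar\eta .$$

Substitution in (2.2) yields, with $a_1,a_2\asymp1$,

$$\gamma=\Gamma(\alpha)-a_1\bar\eta+O(e_n),\qquad \delta=D(\alpha)-a_2\bar\eta+O(e_n).$$

If $\eta\to0$, the formula for $\Delta$ follows from $D-\delta_*\asymp\Gamma^2$ and $\gamma\eta+\eta^2=o(\gamma^2+\eta)$.

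Otherwise pass to a subsequence on which all parameters converge and $\eta\to\eta_\infty>0$. Then $\gamma\to0$. Let $X$ be standard normal with probability $\varepsilon$ and zero otherwise, independently of $\xi$. Put $V=\xi+X/\eta_\infty$ and $Y_0=\operatorname{clip}_\alpha V$. The limit of (2.2) is

$$\mathbb EY_0^2=\mathbb EY_0\xi=1-\delta .$$

This fails when $V=\xi$, so $\eta_\infty<\infty$. Let $Y_*=\alpha_*\operatorname{sign}X$ if $X\ne0$, and $Y_*=\operatorname{clip}_{\alpha_*}\xi$ otherwise. The numbers $Y_0/\alpha$ and $Y_*/\alpha_*$ are subgradients of $|\cdot|$ at $V-Y_0$ and $V-\xi$. Hence

$$(Y_0/\alpha-Y_*/\alpha_*)(\xi-Y_0)\ge0,$$

with strict inequality when $X\ne0$ and $|V|<\alpha$. It follows that $\mathbb EY_*(\xi-Y_0)<0$, and so

$$\delta=\mathbb E\xi(\xi-Y_0)<\mathbb E(\xi-Y_*)(\xi-Y_0)\le\sqrt{\delta_*\delta}.$$

Thus $-\Delta\asymp1\asymp\eta$, and the formula for $\Delta$ holds again. In both cases $\eta\le C$ and $\bar\eta\asymp\eta$.

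Finally, (2.2) gives

$$\|h_{S^c}\|^2/\|h\|^2=\frac1m\sum_{i\notin S}((1-\gamma)Y_i-Z_i)^2 .$$

Off $T$, the terms are $\gamma^2Z_i^2$ with $|Z_i|<\alpha$, and they contribute order $\gamma^2$. On $T$, the conditional variance of a normal $Z_i$ given $Z_i+\bar x_i/\eta$ is $1-\bar\eta^2\asymp1$. These terms therefore contribute order $\eta$, up to $O(e_n)$. □

We can now prove the first main result.

**Theorem 4.1.** *In the model of this section, suppose that $|\Delta|+\rho^{2/3}\ge n^{-1/2}\log^2n$. Then*

$$1-R\ \asymp_P\ \Delta_+^{3/2}+\frac{\rho^2}{\rho+\Delta_-^2}+\frac1{n^2}.$$

*Proof.* Since $\gamma\eta\asymp\rho$, we have $\gamma^2+\eta\ge c\rho^{2/3}$. By (4.3), also $|\Delta|\le C(\gamma^2+\eta+e_n)$. The hypothesis therefore gives $e_n=o(\gamma^2+\eta)$, and the errors in the last two formulas of (4.3) can be absorbed into the coefficients.

If $\Delta\ge0$, then $\eta\le C\gamma^2$. Hence $\gamma^2\asymp\Delta+\rho^{2/3}$ and $\|h_{S^c}\|^2/\|h\|^2\asymp\gamma^2$. Theorem 3.1 gives $1-R\asymp_P\gamma^3\asymp\Delta^{3/2}+\rho$, which dominates $n^{-2}$.

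If $\Delta<0$, then $\gamma^2\le C\eta$. Hence $\|h_{S^c}\|^2/\|h\|^2\asymp\eta\asymp|\Delta|+\rho^{2/3}\ge1/n$. Theorem 3.1 gives

$$1-R\asymp_P\min\{\gamma^2,\gamma\eta\}+n^{-2}\asymp\frac{\rho^2}{\eta^2+\rho}+n^{-2}.$$

Since $\eta^2+\rho\asymp\Delta^2+\rho$, the result follows. □

Table 1 lists the four regimes.

**Table 1.** Asymptotic cost of one digit of accuracy under the hypothesis of Theorem 4.1

| Range | Order of $1/(1-R)$ |
|---|---|
| $\Delta\ge\rho^{2/3}$ | $\Delta^{-3/2}$ |
| $-\rho^{1/2}\le\Delta\le\rho^{2/3}$ | $\rho^{-1}$ |
| $\rho^{1/2}\le-\Delta\le n\rho$ | $\Delta^2/\rho^2$ |
| $-\Delta\ge\max\{\rho^{1/2},n\rho\}$ | $n^2$ |

In the critical window, the error in (4.3) exceeds $|\Delta|$, so another argument is needed. Let $\mathcal E$ be the event that $\bar x$ minimizes $\|\cdot\|_1$ subject to $Ax=y$. Equivalently, $\operatorname{ran}P$ meets $\partial\|\bar x\|_1$. On $\mathcal E$, let $g^\circ$ be the element of least norm in this intersection. With $\mu_i=\mathbb E(|\xi|-\alpha_*)_+^i$, define

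$$\sigma^2=(1-\varepsilon)\mu_2(1+\alpha_*^2-\mu_2),\qquad c_*=\frac{\alpha_*}{\sqrt{\delta_*(1-\delta_*)(1-\delta_*-\alpha_*^2\delta_*)}} .$$

Both are positive. In limit formulas, constants are evaluated at $\lim\varepsilon_n$.

**Lemma 4.2.** *Let $\bar x$ be any fixed signal with $\varepsilon n$ nonzero entries, and suppose that $\sqrt n\Delta\to\theta\in\mathbb R$. For $\tau>0$, put $\alpha_\tau=\alpha_*+\tau n^{-1/4}$ and $r_\tau^2=n\psi(\alpha_\tau)/\alpha_\tau^2$. Put $r_0=\infty$. Then, for every $\tau\ge0$,*

$$\mathbb P(\mathcal E,\ \|g^\circ\|\le r_\tau)\to\Phi\big((\theta-\zeta_*\delta_*\tau^2)/\sigma\big).$$

*Proof.* Let $\mathcal C$ be the cone generated by $\{v\in\partial\|\bar x\|_1:\|v\|\le r_\tau\}$. The event in question is $\mathcal C\cap\operatorname{ran}P\ne\{0\}$.

We use the conic Steiner and Crofton formulas and the interlacing inequality [2, Sect. 5]. They associate with a closed convex cone $\mathcal C$, other than a subspace, a random integer $V\in[0,n]$ with two properties. First, for standard Gaussian $G\in\mathbb R^n$, the variable $\operatorname{dist}(G,\mathcal C)^2$ has the chi-square law with $V$ degrees of freedom. Second,

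$$\mathbb P(V\le m-1)\le\mathbb P(\mathcal C\cap\operatorname{ran}P\ne\{0\})\le\mathbb P(V\le m). \tag{4.4}$$

Let $Y^a$ equal $a\operatorname{sign}\bar x$ on $T$ and $\operatorname{clip}_aG$ off $T$. The processes

$$n^{-1/2}(\|Y^a\|^2-n\psi(a)),\qquad n^{-1/2}(\langle G,Y^a\rangle-n\chi(a))$$

are tight and asymptotically equicontinuous near $\alpha_*$, because their summands are Lipschitz in $a$ with square-integrable constants [20]. Put $\ell(a)=\langle G,Y^a\rangle/\|Y^a\|^2$.

For $\tau>0$, choose $a=\alpha_\tau+O_P(n^{-1/2})$ with $\|Y^a\|/a=r_\tau$. By (4.1), $0<\ell(a)<1$ with probability tending to one. For $\tau=0$, choose $a=\alpha_*+O_P(n^{-1/2})$ with $\ell(a)=1$.

In both cases, $\ell(a)Y^a$ is the projection of $G$ onto $\mathcal C$. Indeed, $G-\ell Y^a\perp Y^a$, and every generator $v$ satisfies

$$\langle G-\ell Y^a,av\rangle=\langle G-Y^a,av-Y^a\rangle+(1-\ell)\langle Y^a,av-Y^a\rangle\le0 .$$

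Thus $\operatorname{dist}(G,\mathcal C)^2=\|G\|^2-\langle G,Y^a\rangle^2/\|Y^a\|^2$. At $a=\alpha_*$, this expression equals $\|G-Y^{\alpha_*}\|^2+O_P(1)$. Equicontinuity and (4.1) now give

$$\operatorname{dist}(G,\mathcal C)^2=\|G-Y^{\alpha_*}\|^2+\sqrt n\,\zeta_*\delta_*\tau^2+o_P(\sqrt n).$$

The first term is a sum of independent variables with mean $n\delta_*$ and variance

$$n\big[\varepsilon(2+4\alpha_*^2)+(1-\varepsilon)(\mu_4-\mu_2^2)\big]=n(\sigma^2+2\delta_*).$$

Here we used $\mu_4=(3+\alpha_*^2)\mu_2-2\alpha_*\mu_1$ and $\varepsilon\alpha_*=(1-\varepsilon)\mu_1$. The central limit theorem applies to this sum.

In particular, $V/n-\delta_*\to0$ in probability. Given $V$, the centred chi-square variable divided by $\sqrt n$ is therefore asymptotically $N(0,2\delta_*)$. Dividing characteristic functions, we obtain

$$(V-n\delta_*)/\sqrt n\Longrightarrow N(\zeta_*\delta_*\tau^2,\sigma^2).$$

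Now apply (4.4). □

**Theorem 4.2.** *In the model of this section, suppose that $\sqrt n\Delta\to\theta\in\mathbb R$ and $0<\rho\le n^{-2}$. Then*

$$n^{3/4}(1-R)\ \Longrightarrow\ \beta c_*(\theta+\sigma\xi)_+^{3/2}.$$

*Moreover, $1-R\asymp_Pn^{-3/4}$ on $\mathcal E$, and $1-R\asymp_Pn^{-2}$ on its complement.*

*Proof.* We discard events of vanishing probability. Since $\gamma\eta\le Cn^{-2}$, one of $\gamma^2$ and $\eta$ is $O(1/n)$. By (4.3), both are $O(e_n)$. Hence

$$\|g\|^2/n=\psi(\alpha)/\alpha^2+O(e_n),\qquad\gamma=\Gamma(\alpha)+O(e_n). \tag{4.5}$$

*Successful recovery.* On $\mathcal E$, monotonicity gives

$$0\le\langle g-g^\circ,x-u\rangle=-\langle g-g^\circ,g\rangle,$$

so $\|g\|\le\|g^\circ\|$. Lemma 4.2 with $\tau\downarrow0$, together with (4.5), gives $\gamma\ge n^{-1/4}/\log n$. Thus $\eta\le Cn^{-7/4}\log n$.

Since $\min_T|\bar x_i|\ge n^{-3/2}$, formula (2.3) implies that $T\subset S$ and $g\in\partial\|\bar x\|_1$. Hence $g=g^\circ$. Lemma 4.2 and (4.5) now yield

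$$\sqrt n\,\zeta_*\delta_*(\alpha-\alpha_*)^2\mathbf 1_{\mathcal E}\Longrightarrow(\theta+\sigma\xi)_+ .$$

By (4.1) and $1-\zeta_*=\alpha_*^2\delta_*/(1-\delta_*)$, this means that

$$\sqrt n\,\gamma^2\mathbf 1_{\mathcal E}\Longrightarrow\frac{1-\zeta_*}{(1-\delta_*)\zeta_*}(\theta+\sigma\xi)_+. \tag{4.6}$$

Since $\mathbb P(\mathcal E)\to\mathbb P(\theta+\sigma\xi>0)$, we have $\gamma\asymp_Pn^{-1/4}$ on $\mathcal E$.

Because $T\subset S$, we have $h=-g$ off $S$. Also, $s/\|g\|^2\to1-\zeta_*$ by (4.2). So (3.3) and (2.2) give

$$\kappa=\frac{\|g_{S^c}\|^2}s\cdot\frac{\|g\|^2}{\|h\|^2}=(1+o(1))\frac{\zeta_*(1-\delta_*)}{(1-\zeta_*)\delta_*}\gamma^2 .$$

By (2.2) and (4.2), $(m-s)/(n-s)=\gamma+O(e_n)$. In Lemma 3.2 we therefore have $\Xi_1\asymp_P\gamma^2$ and $\Xi_2=(1+o_P(1))\gamma$. Hence $\lambda_1=(1+o_P(1))\kappa\gamma$, which has order $\gamma^3$.

The vector $v=g+h$ is supported on $S$ and satisfies $P_{SS}v=g_S$. Thus $P_{SS}^{-1}$ is the inverse of the compression to $U$, extended by zero, plus $vv^\top/\langle g,v\rangle$. It follows that

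$$0\le\lambda_0^{-1}-\lambda_1^{-1}\le\|v\|^2/\|g\|^2=O(\gamma^{-2}).$$

So $\lambda_0/\lambda_1\to1$, and Lemma 3.1 gives $1-R=(\beta+o_P(1))\kappa\gamma$ on $\mathcal E$. By (4.6), the variable $n^{3/4}(1-R)\mathbf 1_{\mathcal E}$ has the stated limit.

*Failed recovery.* Delete from $\bar x$ the $O_P(n^{2/5})$ nonzero entries of modulus at most $n^{-3/5}$. Let $\mathcal E'\supset\mathcal E$ be the recovery event for the resulting signal. Since $\delta_*$ is locally Lipschitz, Lemma 4.2 gives the same limiting probability for both events. Hence $\mathbb P(\mathcal E'\setminus\mathcal E)\to0$.

If $\eta\le n^{-2/3}$, then $g_i=\operatorname{sign}\bar x_i$ on all retained entries by (2.3), and $\mathcal E'$ holds. On the complement of $\mathcal E$ we may therefore assume that $n^{-2/3}<\eta\le1$. In particular, $\gamma\le Cn^{-4/3}$.

For each dyadic number $\eta'\in[n^{-2/3}/2,1]$, there is an $i\in T$ with

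$$p\eta'/4\le|\bar x_i|\le p\eta'/2,\qquad|Z_i|<p/2 .$$

Indeed, for independent normal coordinates the expected number of such indices is at least $cn^{1/3}$. The assertion therefore fails with probability $O(n^{-2})$ for uniform $\omega$, and Proposition 2.2 transfers it to the true law.

Choose $\eta'\in(\eta/2,\eta]$. Since $\alpha\ge p$, the corresponding index lies outside $S$, and

$$\alpha\gamma|h_i|=|\bar x_i/\eta-\gamma Y_i|\ge p/8-o(1).$$

By (2.2), $\|h_{S^c}\|^2/\|h\|^2\ge c/n$. Theorem 3.1 gives $1-R\asymp_Pn^{-2}$, which completes the proof. □

**Remark 4.1.** Iterative soft thresholding with a fixed step $\beta\in(0,1]$ has derivative $D_S(I-\beta P)$ at the solution, so its factor is $1-\beta\lambda_0$. The proofs above estimate $\lambda_0$ itself. Theorems 3.1, 4.1 and 4.2 therefore hold for that method as well.

## 5. Conclusion

For uniformly random sensing matrices with orthonormal rows and exact measurements of a sparse Gaussian signal, we have found the order of the linear rate on both sides of the recovery threshold. For $\rho\le n^{-2}$, we have also found its limit law in the critical window, where the cost of a digit is of order $n^{3/4}$ or $n^2$ according to whether recovery succeeds.

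These results concern the asymptotic factor (2.1). They do not bound the number of iterations before the linear phase begins. The part of the region $|\Delta|+\rho^{2/3}<n^{-1/2}\log^2n$ not covered by Theorem 4.2 remains open here, as do other matrix ensembles.
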